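\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\stb}{\mathbin{\boxed{\scriptstyle st}}}
\newcommand{\stkl}{\mathbin{\boxed{\scriptstyle st}_{\,k,l}}}
\newcommand{\qex}{\hfill\ensuremath{\blacktriangle}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\X}{{\bf X}}
\newcommand{\Bin}{{\rm Bin}}

\begin{document}
\title{Sharper BKR inequalities for the lenient box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For events $A$ and $B$ in a product of $n$ probability spaces, the lenient box
$A\stb B$ is the event that there are two disjoint sets of coordinates, called
witnesses, whose values give $A$ and $B$ conditional probabilities at least $s$
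and $t$, respectively. When $s=t=1$ it obeys the BKR bound $P(A)P(B)$. For general
thresholds Goldstein and Rinott proved that
\[
P(A\stb B)\le P(A_s)P(B_t),
\]
where $A_s$ and $B_t$ are inflated versions of $A$ and $B$.

Under the same hypotheses we give a bound that is never larger than theirs and
can be exponentially smaller. We then remove the inflation. For $s,t>0$ we bound
$P(A\stb B)$ by $P(A)P(B)$ times an explicit constant made of binomial tails, which
equals one when $s=t=1$. This locates the thresholds at which the BKR inequality
breaks down: if $1-s=1-t=e^{-\gamma n}$, the best constant tends to one when
$\gamma>1/e$ and grows exponentially when $\gamma<1/e$.

For witnesses of sizes at most $k$ and $l$ the constant can be taken independent
of $n$, and for fixed $s,t\in(0,1)$ its best value is
$(e/(e-1))^{k+l+O(\sqrt{k+l})}$. The upper bound here comes from a functional BKR
inequality for conditional power means, whose constant is optimal for every
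exponent less than one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $S=\prod_{i=1}^nS_i$ be a product of probability spaces, with the product sigma
algebra and the product measure $P=\prod_{i=1}^nP_i$. For $\x\in S$ and
$K\subseteq[n]=\{1,\ldots,n\}$, let $[\x]_K$ be the cylinder of points that agree with
$\x$ on $K$. Events $A$ and $B$ occur for disjoint reasons on the set
\[
A\Box B=\{\x:[\x]_K\subseteq A\mbox{ and }[\x]_L\subseteq B
\mbox{ for some disjoint }K,L\subseteq[n]\}.
\]
On finite spaces, the BKR inequality $P(A\Box B)\le P(A)P(B)$ is due to van den Berg
and Kesten \cite{BK} for increasing events and to Reimer \cite{Rei} in general.
Goldstein and Rinott \cite{GR} carried it over to arbitrary factors $S_i$.

In \cite{GR2} the same authors allowed reasons that only make an event likely. Let
$P(A\mid\x_K)$ be the probability of obtaining a point of $A$ when the coordinates of
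$\x$ outside $K$ are sampled afresh. Thus $P(A\mid\x_\emptyset)=P(A)$ and
$P(A\mid\x_{[n]})={\bf 1}_A(\x)$. For $s\in[0,1]$ put
\[
A_{s,K}=\{\x:P(A\mid\x_K)\ge s\},
\]
and call $K$ a \emph{witness} for $A$ at $\x$, with threshold $s$, if $\x\in A_{s,K}$.
The lenient box and the inflated set are
\[
A\stb B=\bigcup_{K\cap L=\emptyset}A_{s,K}\cap B_{t,L}
\qquad\mbox{and}\qquad A_s=\bigcup_{K\subseteq[n]}A_{s,K}.
\]
The main result of \cite{GR2}, Theorem 4.1 there, is the inequality
\begin{equation}\label{eq:GR}
P(A\stb B)\le P(A_s)P(B_t),
\end{equation}
together with a refinement by `cylindrical cores' that we recall in Section
\ref{sec:disc}. The right-hand side of \eqref{eq:GR} can be far larger than both the
left-hand side and the product $P(A)P(B)$.

\begin{example}[A large majority]\label{ex:maj}
Toss a fair coin $n$ times, where $n$ is a multiple of $10$, and let $H$ count the
heads. Take $A=B=\{H\ge0.7n\}$ and $s=t=1/2$. Revealing a tail never helps, and $h$
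revealed heads form a witness exactly when $0.7n-h\le(n-h+1)/2$, that is, when
$h\ge h_0=0.4n-1$. Hence
\[
A_s=B_t=\{H\ge h_0\}\qquad\mbox{and}\qquad A\stb B=\{H\ge2h_0\}.
\]
The bound \eqref{eq:GR} tends to one. But $P(A)P(B)$ is exponentially small, and by
Stirling's formula $P(A\stb B)$ is of order $n^{-1/2}\zeta^n$, where
$\zeta=\frac52\,4^{-4/5}\approx0.825$.\qex
\end{example}

We will also keep track of the sizes of witnesses. For integers $k,l\ge0$ let
\[
A\stkl B=\bigcup_{K\cap L=\emptyset,\ |K|\le k,\ |L|\le l}A_{s,K}\cap B_{t,L}
\qquad\mbox{and}\qquad A_s^k=\bigcup_{|K|\le k}A_{s,K}.
\]
The choice $k=l=n$ gives back $A\stb B$ and $A_s$.

In Section \ref{sec:disc} we strengthen \eqref{eq:GR} by discounting a witness for
each coordinate that it uses. The result, Theorem \ref{thm:disc}, is a short
consequence of the functional BKR inequality of \cite{GR}. It contains
\eqref{eq:GR}, and in Example \ref{ex:maj} it gives the correct rate $\zeta^n$.

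Our main work is in Sections \ref{sec:high} and \ref{sec:fixed}, where the lenient box
is bounded by a multiple of $P(A)P(B)$ itself. Theorem \ref{thm:main} does this for
all $s,t>0$. It shows that the BKR inequality survives, up to a factor $1+o(1)$, when
$1-s=1-t=e^{-\gamma n}$ with $\gamma>1/e$, and Proposition \ref{prop:sharp} shows that
$1/e$ cannot be lowered. Theorem \ref{thm:power} extends the functional BKR
inequality from essential infimums to power means. For fixed thresholds in $(0,1)$
it yields the exact exponential price of leniency in terms of witness size, a factor
$e/(e-1)$ for each revealed coordinate. For fixed thresholds and the unrestricted
box we find the exponential rate in $n$ only for increasing events of fair coin
tosses, in Proposition \ref{prop:incr}; for general events we leave that rate open.
Section \ref{sec:ex} contains examples, Section \ref{sec:earlier} discusses related
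work, and Section \ref{sec:meas} deals with measurability.

\section{Discounting}\label{sec:disc}

The following result is Theorem 1.2(a) in the corrected version of \cite{GR}. Its
proof rests on Reimer's theorem.

\begin{theorem}[Goldstein and Rinott, 2007]\label{thm:func}
For each $K\subseteq[n]$ let $a_K$ and $b_K$ be non-negative measurable functions on $S$
that depend only on the coordinates in $K$. Then, under any product probability
measure,
\[
E\Big\{\max_{K\cap L=\emptyset}a_Kb_L\Big\}\le
E\Big\{\max_Ka_K\Big\}\,E\Big\{\max_Lb_L\Big\}.
\]
\end{theorem}

A \emph{discount} is a family $\theta$ of measurable functions $\theta_i:S_i\to(0,1]$,
$i\in[n]$, such that each $c_i=\int\theta_i^{-1}dP_i$ is finite. Let $Q$ be the product of
the probability measures $dQ_i=dP_i/(c_i\theta_i)$, write
$\theta_K(\x)=\prod_{i\in K}\theta_i(x_i)$, and define
\[
W_\theta^k(A,s)=\int\max_{|K|\le k}\theta_K{\bf 1}_{A_{s,K}}\,dQ .
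\]
The sets $A_{s,K}$ here are still those defined by $P$. Like $P(A_s)$, this quantity
involves only one of the two events.

\begin{theorem}\label{thm:disc}
For all events $A$ and $B$, all $(s,t)\in[0,1]^2$ and all $k,l\ge0$,
\begin{equation}\label{eq:disc}
P(A\stkl B)\le\inf_\theta\Big\{c_1\cdots c_n\,W_\theta^k(A,s)\,W_\theta^l(B,t)\Big\}
\le P(A_s^k)P(B_t^l).
\end{equation}
\end{theorem}

\begin{proof}
We have $dP=c_1\cdots c_n\,\theta_{[n]}\,dQ$. Let $a_K=\theta_K{\bf 1}_{A_{s,K}}$ when
$|K|\le k$ and $a_K=0$ otherwise, and define $b_L$ in the same way from $B$, $t$ and
$l$. For disjoint $K$ and $L$ we have $\theta_{[n]}\le\theta_K\theta_L$. Therefore
$\theta_{[n]}\le\max_{K\cap L=\emptyset}a_Kb_L$ on $A\stkl B$, and Theorem
\ref{thm:func}, applied under $Q$, gives the first inequality. For the second take
$\theta_i\equiv1$.
\end{proof}

With $k=l=n$, the outer terms of \eqref{eq:disc} are those of \eqref{eq:GR}. The
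refinement in \cite{GR2} replaces $A_s$ and $B_t$ by their cores when these are
measurable, the core of a set being the union of the cylinders $[\x]_K$ with
$|K|\le n-1$ that it contains. That refinement requires $A_s$ and $B_t$ to be proper
subsets of $S$, as one sees by taking $s=t=1$, $B=S$, and $A$ a single point of the
uniform cube $\{0,1\}^n$. It too is contained in \eqref{eq:disc}. Indeed, if $A_s$ and
$B_t$ are proper then no witness is empty, so we may take $k=l=n-1$ without changing
the box, and $A_s^{n-1}$ and $B_t^{n-1}$ lie in the respective cores.

\section{The Lenient Box with High Thresholds}\label{sec:high}

For $s\in(0,1]$ and $0\le j\le n-1$, let
\begin{equation}\label{eq:qj}
q_j=1-(1-s)^{1/(n-j)},
\end{equation}
and let $Y_j$ have the binomial distribution $\Bin(n,q_j)$. Define
\[
\delta_{n,k}(s)=\max_{0\le j\le\min(k,n-1)}P(Y_j\le j).
\]
Then $\delta_{n,k}(s)<1$, and $\delta_{n,k}(1)=0$.

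\begin{theorem}\label{thm:main}
For all events $A$ and $B$, all $s,t\in(0,1]$ and all $k,l\ge0$,
\begin{equation}\label{eq:halo}
P(A_s^k\setminus A)\le\delta_{n,k}(s)\,P(A_s^k),
\end{equation}
and consequently
\begin{equation}\label{eq:main}
P(A\stkl B)\le\frac{P(A)P(B)}{(1-\delta_{n,k}(s))(1-\delta_{n,l}(t))}.
\end{equation}
\end{theorem}

To prove \eqref{eq:halo} we reveal the coordinates at independent random times and
assign each outcome to the first witness that is completely revealed. The two lemmas
below control the probability that no competing witness has appeared by time $u$.
The first uses a case of Finner's inequality \cite{Fin}. Suppose that
$\xi_1,\ldots,\xi_N$ are independent, that every index lies in exactly $d\ge1$ members of a
family ${\cal M}$ of subsets of $[N]$, and that the event $F_M$ is determined by
$(\xi_i)_{i\in M}$. Then
\begin{equation}\label{eq:finner}
P\Big(\bigcap_{M\in{\cal M}}F_M\Big)\le\prod_{M\in{\cal M}}P(F_M)^{1/d}.
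\end{equation}

\begin{lemma}\label{lem:thin}
Let $N\ge1$ and let $Z_1,\ldots,Z_N$ be independent. For each $R\subseteq[N]$ let $G_R$ be
an event determined by $(Z_i)_{i\in R}$. Suppose that $G_\emptyset$ is the sure event and
that $G_R\subseteq G_{R'}$ whenever $R'\subseteq R$. Put
\[
\varphi(u)=\sum_{R\subseteq[N]}u^{|R|}(1-u)^{N-|R|}P(G_R).
\]
Then $(1-\varphi(u)^{1/N})/u$ is non-decreasing on $(0,1]$.
\end{lemma}

\begin{proof}
Fix $u,\eta\in(0,1]$. Let $R_u$ contain each index with probability $u$, independently
of everything else, so that $\varphi(u)=P(G_{R_u})$. The pairs
$\xi_i=(Z_i,{\bf 1}(i\in R_u))$ are independent. For $M\subseteq[N]$ the event
$F_M=G_{R_u\cap M}$ is determined by $(\xi_i)_{i\in M}$ and contains $G_{R_u}$.

For $1\le r\le N$ apply \eqref{eq:finner} to the sets of size $r$, for which
$d=\frac rN\binom Nr$. It shows that the geometric mean of the numbers $P(F_M)$,
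$|M|=r$, is at least $\varphi(u)^{r/N}$. The same is then true of their arithmetic
mean. Also $P(F_\emptyset)=1$. If $M$ is chosen by keeping each index independently
with probability $\eta$, then $R_u\cap M$ is distributed as $R_{\eta u}$. Hence
\[
\varphi(\eta u)\ge\sum_{r=0}^N\binom Nr\eta^r(1-\eta)^{N-r}\varphi(u)^{r/N}
=\big(1-\eta+\eta\,\varphi(u)^{1/N}\big)^N,
\]
that is, $1-\varphi(\eta u)^{1/N}\le\eta\,(1-\varphi(u)^{1/N})$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $1\le j\le n-1$ and $s\in(0,1)$, and let $\varphi$ be as in Lemma \ref{lem:thin} with
$N=n-j$. Then
\[
\int_0^1u^{j-1}\min\{\varphi(u),1-s\}\,du\le P(Y_j\le j)\int_0^1u^{j-1}\varphi(u)\,du.
\]
\end{lemma}

\begin{proof}
Write $\varepsilon=1-s$ and $q=q_j$, so that $(1-q)^N=\varepsilon$. Let $u_0$ be the
largest $u\in[0,1]$ with $\varphi(u)\ge\varepsilon$. Since $\varphi$ is continuous and
$\varphi(0)=1$, we have $u_0>0$, and $\varphi(u_0)=\varepsilon$ unless $u_0=1$. Set
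$\varphi(u)=0$ for $u>1$, and let $\chi(u)=(1-qu/u_0)_+^N$. Lemma \ref{lem:thin} gives
\[
\varphi\ge\chi\ge\varepsilon\ \mbox{ on }[0,u_0]\qquad\mbox{and}\qquad
\varphi\le\chi\le\varepsilon\ \mbox{ on }(u_0,\infty).
\]
For $f=\varphi$ and $f=\chi$ put
\[
I(f)=\int_0^\infty u^{j-1}\min\{f(u),\varepsilon\}\,du,\qquad
I'(f)=\int_0^\infty u^{j-1}(f(u)-\varepsilon)_+\,du.
\]
Then $I(\varphi)\le I(\chi)$ and $I'(\varphi)\ge I'(\chi)$, and so
\[
\frac{I(\varphi)}{I(\varphi)+I'(\varphi)}\le\frac{I(\chi)}{I(\chi)+I'(\chi)}.
\]
The left-hand side is the ratio of the two integrals in the lemma. On the right
substitute $v=qu/u_0$, and recall that $j\binom njv^{j-1}(1-v)^{n-j}$ is the density of
the $j$th smallest of $n$ independent uniform variables on $[0,1]$. The right-hand
side becomes
\[
\binom njq^j\varepsilon+\int_q^1j\binom njv^{j-1}(1-v)^{n-j}\,dv
=P(Y_j=j)+P(Y_j<j).\qedhere
\]
\end{proof}

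\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:halo} gives $P(A)\ge(1-\delta_{n,k}(s))P(A_s^k)$, and then
\eqref{eq:main} follows from \eqref{eq:disc}. It remains to prove \eqref{eq:halo}.

If $s=1$, each set $A_{1,K}\setminus A$ is null by Tonelli's theorem. If $P(A)\ge s$, then
$A_s^k=S$ and $P(S\setminus A)\le1-s=P(Y_0\le0)$. We may therefore assume that
$P(A)<s<1$, so that the empty set is never a witness.

Let $\X$ have distribution $P$, and let $T_1,\ldots,T_n$ be uniform on $[0,1]$,
independent of each other and of $\X$. We ignore the null event that two of these
times coincide. Fix a total order $\prec$ on the family ${\cal K}$ of non-empty subsets
of $[n]$ of size at most $k$, and put $T_K=\max_{i\in K}T_i$. When $\X\in A_s^k$, select
the witness $K\in{\cal K}$ with the smallest $T_K$, taking the first under $\prec$ in case
of a tie. For $i\in K\in{\cal K}$ let $E_{K,i}$ be the event that $K$ is selected and
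$T_K=T_i$. These events partition $\{\X\in A_s^k\}$, so it suffices to show that
\begin{equation}\label{eq:piece}
P(E_{K,i},\ \X\notin A)\le\delta_{n,k}(s)\,P(E_{K,i}).
\end{equation}

If $K=[n]$ the left-hand side is zero, because $A_{s,[n]}=A$. Otherwise let $j=|K|$, so
that $1\le j\le\min(k,n-1)$, and condition on $\X_K=\x_K$. We need only consider values
with $P(A\mid\x_K)\ge s$, since $E_{K,i}$ cannot occur for the others.

For $R\subseteq K^c$ let $G_R$ be the event that there is no witness $J\in{\cal K}$ for $A$
at $\X$ such that
\[
J\subseteq K\cup R,\qquad\mbox{and}\qquad i\notin J\ \mbox{ or }\ J\prec K.
\]
With $\x_K$ fixed, $G_R$ is determined by $\X_R$, and it shrinks as $R$ grows. Suppose
that $T_K=T_i=u$, and let $R_u=\{h\in K^c:T_h\le u\}$. A set $J\in{\cal K}$ has
$T_J\le u$ exactly when $J\subseteq K\cup R_u$, and such a set has $T_J<u$ exactly when
$i\notin J$. Thus $K$ is selected if and only if $G_{R_u}$ occurs.

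The event $G_\emptyset$ is either impossible or sure. In the first case $E_{K,i}$ cannot
occur for this $\x_K$. In the second, Lemma \ref{lem:thin} applies to the $n-j$
coordinates in $K^c$, and $G_{R_u}$ has conditional probability $\varphi(u)$. Since
$P(T_K=T_i\in du)=u^{j-1}du$, and the times in $K$ are independent of $\X$ and of the
other times,
\[
P(E_{K,i}\mid\X_K=\x_K)=\int_0^1u^{j-1}\varphi(u)\,du.
\]
The event $\{\X\notin A\}$ has conditional probability at most $1-s$, so in the same way
\[
P(E_{K,i},\ \X\notin A\mid\X_K=\x_K)\le\int_0^1u^{j-1}\min\{\varphi(u),1-s\}\,du.
\]
Applying Lemma \ref{lem:int} and integrating over $\x_K$ proves \eqref{eq:piece}.
\end{proof}

When the witnesses have bounded size the dimension can be eliminated. Let
$\Pi_\lambda$ denote a Poisson variable with mean $\lambda$. Put $\Gamma_k(1)=1$, and for
$s\in(0,1)$ put
\[
\Gamma_k(s)=P(\Pi_\lambda>k)=1-(1-s)\sum_{j=0}^k\frac{\lambda^j}{j!},
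\qquad\mbox{where }\lambda=\log\frac1{1-s}.
\]

\begin{corollary}\label{cor:poisson}
Under the conditions of Theorem \ref{thm:main}, for every $n$,
\[
P(A_s^k)\le\frac{P(A)}{\Gamma_k(s)}\qquad\mbox{and}\qquad
P(A\stkl B)\le\frac{P(A)P(B)}{\Gamma_k(s)\Gamma_l(t)}.
\]
\end{corollary}

\begin{proof}
Adding coordinates on which $A$ does not depend leaves $P(A)$ unchanged and destroys
no witness. Hence $P(A)\ge(1-\delta_{n',k}(s))P(A_s^k)$ for every $n'\ge n$. For $s<1$ and
fixed $j$, the variable $Y_j$ belonging to dimension $n'$ converges in distribution to
$\Pi_\lambda$, so $1-\delta_{n',k}(s)\to\Gamma_k(s)$. For $s=1$ this limit is trivial. The
second inequality follows from the first and \eqref{eq:disc}.
\end{proof}

We next ask how good these constants are. Let $D_n(s,t)$ be the least constant such that
\[
P(A\stb B)\le D_n(s,t)P(A)P(B)
\]
for all events in all products of $n$ probability spaces. Let $C_k(s)$ be the least
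constant such that $P(A_s^k)\le C_k(s)P(A)$ for all events in all finite products.
The least constant that bounds $P(A\stkl B)$ by a multiple of $P(A)P(B)$ in all
dimensions is then exactly $C_k(s)C_l(t)$. It is at most this by \eqref{eq:disc}, and at
least this because $A$ and $B$ may be placed on separate blocks of coordinates.

The lower bounds for these constants come from one construction. Let the coordinates
be Bernoulli variables with success probability $q\in(0,1)$, let $H$ be their sum, and
let $A=\{H\ge k+j\}$, where $j\ge1$ and $k+j\le n$. If
\begin{equation}\label{eq:cond}
P(\Bin(n-k,q)\ge j)\ge s,
\end{equation}
then any $k$ successes form a witness. As $P(H=h+j)/P(H=h)$ is non-increasing in $h$,
we get
\begin{equation}\label{eq:lower}
\frac{P(A_s^k)}{P(A)}\ge\frac{P(H\ge k)}{P(H\ge k+j)}\ge\frac{P(H=k)}{P(H=k+j)}
=\prod_{i=1}^j\frac{(k+i)(1-q)}{(n-k-i+1)q}.
\end{equation}
Each of these ratios is a lower bound for $C_k(s)$. Since $A\stb S=A_s$, each is also a
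lower bound for $D_n(s,t)$, for every $t$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Fix $\gamma>0$ and let $s_n=1-e^{-\gamma n}$. If $\gamma>1/e$ then
$D_n(s_n,s_n)\le1+e^{-cn}$, and if $\gamma<1/e$ then $D_n(s_n,s_n)\ge e^{cn}$, in each case
for some $c=c(\gamma)>0$ and all large $n$.
\item[(b)] For fixed $n$, as $s\to1$,
\[
D_n(s,1)-1\sim\binom n{\lfloor n/2\rfloor}(1-s).
\]
\item[(c)] For $k\ge0$ and $s=1-e^{-\lambda}\in(0,1)$,
\[
\frac{P(\Pi_\lambda\ge k)}{\Gamma_k(s)}\le C_k(s)\le\frac1{\Gamma_k(s)}.
\]
In particular $C_k(s)-1\sim(1-s)\lambda^k/k!$ for fixed $k$ as $s\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\gamma>1/e$. Given $0\le j\le n-1$, put $N=n-j$, $x=n/N$ and $y=xe^{-\gamma x}$.
Then $y\le1/(e\gamma)<1$, and by \eqref{eq:qj} the binomial variable $n-Y_j$ has mean
$yN$. The Chernoff bound gives
\[
P(Y_j\le j)=P(n-Y_j\ge N)\le e^{-yN}(ey)^N=e^{-n\psi(x)},\qquad
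\psi(x)=\frac{y-1-\log y}x.
\]
The function $\psi$ is positive and continuous on $[1,\infty)$ and tends to $\gamma$ at
infinity, so its infimum is positive. Thus $\delta_{n,n}(s_n)$ is exponentially small,
and \eqref{eq:main} applies.

Now let $\gamma<\beta<1/e$. In the construction take $q=1-1/e$,
$N=n-k=\lfloor\beta n\rfloor$ and $j=\lfloor\eta n\rfloor$. A union bound over the sets
of $N-j$ failures gives
\[
P(\Bin(N,q)<j)\le\binom Nje^{-(N-j)}.
\]
If $\eta>0$ is fixed and small enough, this is at most $e^{-\gamma n}$ for large $n$, so
\eqref{eq:cond} holds. Each of the $j$ factors in \eqref{eq:lower} is at least
$(1-\beta)/(\beta(e-1))$, which exceeds one.

(b) A union bound gives $P(Y_j\le j)\le\binom nj(1-q_j)^{n-j}=\binom nj(1-s)$, and the
upper estimate follows from \eqref{eq:main}. For the lower estimate use the
construction with $j=1$ and $q=q_k$, for which \eqref{eq:cond} is an equality. With
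$k=\lfloor n/2\rfloor$ it gives
\[
D_n(s,1)\ge\frac{P(Y_k\ge k)}{P(Y_k>k)}\ge1+\binom nkq_k^k(1-s),
\]
and $q_k\to1$ as $s\to1$.

(c) The upper bound is Corollary \ref{cor:poisson}. As in (b), for every $n>k$ we have
$C_k(s)\ge P(Y_k\ge k)/P(Y_k>k)$, and we let $n\to\infty$. The last claim follows because
$P(\Pi_\lambda\le k)\sim P(\Pi_\lambda=k)$ as $\lambda\to\infty$.
\end{proof}

\section{The Lenient Box with Fixed Thresholds}\label{sec:fixed}

When $s$ is fixed and $k$ is large, $1/\Gamma_k(s)$ grows faster than exponentially, and
a functional inequality does better. Let $f$ be measurable and bounded between two
positive constants. For real $\alpha<1$ define the conditional power mean
\[
M_{\alpha,K}f(\x)=\big(E[f^\alpha\mid\x_K]\big)^{1/\alpha}\quad(\alpha\ne0),\qquad
M_{0,K}f(\x)=\exp E[\log f\mid\x_K],
\]
where the expectation integrates out the coordinates in $K^c$. For a bounded $f\ge0$
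take the limit of $M_{\alpha,K}(f+c)$ as $c\downarrow0$. Put
\[
\rho_\alpha=1-(1-\alpha)^{(1-\alpha)/\alpha}\quad(\alpha\ne0),\qquad\rho_0=1-1/e.
\]

\begin{theorem}\label{thm:power}
For $\alpha<1$ and bounded non-negative measurable functions $f$ and $g$,
\begin{equation}\label{eq:max}
E\Big\{\max_K\rho_\alpha^{|K|}M_{\alpha,K}f\Big\}\le Ef
\end{equation}
and
\begin{equation}\label{eq:power}
E\Big\{\max_{K\cap L=\emptyset}\rho_\alpha^{|K|+|L|}\,M_{\alpha,K}f\;M_{\alpha,L}g\Big\}
\le Ef\,Eg.
\end{equation}
For every $\alpha$, both statements become false if $\rho_\alpha$ is replaced by a larger
number.
\end{theorem}

Power means dominate essential infimums, and $\rho_\alpha\to1$ as $\alpha\to-\infty$. In
this limit \eqref{eq:power} gives back the inequality of \cite{GR} for essential
infimums over cylinders.

\begin{proof}
Inequality \eqref{eq:power} follows from \eqref{eq:max} and Theorem \ref{thm:func}. In
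proving \eqref{eq:max} we may assume that $f$ is bounded away from zero.

Let $\ell(u)=(u^\alpha-1)/\alpha$ for $u>0$, read as $\log u$ when $\alpha=0$. By concavity
$\ell(u)\le u-1$. The derivative of $\ell(u)/u$ has the sign of $1-(1-\alpha)\ell(u)$. Hence
$\ell(u)/u$ is largest at the point $u_*$ where $\ell(u_*)=1/(1-\alpha)$, namely
$u_*=(1-\alpha)^{-1/\alpha}$, or $u_*=e$ when $\alpha=0$. The maximum is
$\ell(u_*)/u_*=1-\rho_\alpha$. It follows that $0<\rho_\alpha<1$ and
\begin{equation}\label{eq:point}
\max\{1,\rho_\alpha u\}\le u-\ell(u)\qquad\mbox{for all }u>0.
\end{equation}
When $n=1$, scale $f$ so that $M_{\alpha,\emptyset}f=1$, that is, $E\ell(f)=0$. Substituting
$u=f$ in \eqref{eq:point} and taking expectations gives \eqref{eq:max}.

For general $n$ let $M_i=M_{\alpha,[n]\setminus\{i\}}$ and
$U_if=\max\{M_if,\rho_\alpha f\}$. The case $n=1$, used with the other coordinates held
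fixed, gives $EU_if\le Ef$. Hence $EU_1\cdots U_nf\le Ef$. The operators $M_i$ and $U_i$
preserve order and commute with multiplication by positive constants, and by Fubini's
theorem the composition of the $M_i$ over $i\notin K$ is $M_{\alpha,K}$. Bounding $U_i$
from below by multiplication by $\rho_\alpha$ for $i\in K$, and by $M_i$ for $i\notin K$, we
obtain
\[
U_1\cdots U_nf\ge\rho_\alpha^{|K|}M_{\alpha,K}f\qquad\mbox{for every }K.
\]
This proves \eqref{eq:max}.

For optimality let $n=1$ and $g\equiv1$, and let $f$ equal $u_*$ with probability $q$ and
$1$ otherwise. As $q\to0$ we have $M_{\alpha,\emptyset}f=1+q\ell(u_*)+O(q^2)$. Either
inequality, with $\rho$ in place of $\rho_\alpha$, implies
\[
(1-q)(1+q\ell(u_*))+q\rho u_*\le1+q(u_*-1)+O(q^2).
\]
Comparing the terms of order $q$ yields $\rho\le1-\ell(u_*)/u_*=\rho_\alpha$.
\end{proof}

\begin{corollary}\label{cor:fixed}
For all events $A$ and $B$, all $s,t\in(0,1]$, $k,l\ge0$ and $\alpha\in(0,1)$,
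\begin{equation}\label{eq:fixed}
P(A\stkl B)\le\rho_\alpha^{-\min(k+l,n)}(st)^{-1/\alpha}P(A)P(B).
\end{equation}
For fixed $s\in(0,1)$, as $k\to\infty$,
\begin{equation}\label{eq:rate}
C_k(s)=\Big(\frac e{e-1}\Big)^{k+O(\sqrt k)}.
\end{equation}
Thus for fixed $s,t\in(0,1)$ the best constant for $A\stkl B$ that is valid in all
dimensions is $(e/(e-1))^{k+l+O(\sqrt{k+l})}$.
\end{corollary}

\begin{proof}
For $\alpha\in(0,1)$ we have $M_{\alpha,K}{\bf 1}_A(\x)=P(A\mid\x_K)^{1/\alpha}$, and disjoint
sets satisfy $|K|+|L|\le n$. So \eqref{eq:fixed} follows from \eqref{eq:power} and Markov's
inequality. In the same way \eqref{eq:max} gives $C_k(s)\le\rho_\alpha^{-k}s^{-1/\alpha}$.
Since $\log\rho_\alpha=\log(1-1/e)+O(\alpha)$ as $\alpha\to0$, the choice $\alpha=k^{-1/2}$
proves the upper bound in \eqref{eq:rate}.

For the lower bound let $\mu=k/(e-1)$, fix $b>(1-s)^{-1/2}$, and let
$j=\lfloor\mu-b\sqrt\mu\rfloor$, which is positive for large $k$. By Chebyshev's
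inequality $P(\Pi_\mu\ge j)>s$, so \eqref{eq:cond} holds with $q=\mu/n$ for all large $n$.
Letting $n\to\infty$ in \eqref{eq:lower}, we find
\[
\log C_k(s)\ge\sum_{i=1}^j\log\frac{k+i}\mu
\ge\int_0^\mu\log\frac{k+v}\mu\,dv-(\mu-j),
\]
because the integrand is increasing and is at most one on $[0,\mu]$. The integral equals
$k\log(e/(e-1))$, and $\mu-j=O(\sqrt k)$.
\end{proof}

For increasing events we can also find the rate for the unrestricted box. On the
exponential scale the best constant is the square root of the best one obtainable
through \eqref{eq:GR}.

\begin{proposition}\label{prop:incr}
Let $P$ be uniform on $\{0,1\}^n$, fix $s,t\in(0,1)$, and let $\kappa=(1+\sqrt2)/2$. With
maxima taken over non-empty increasing events $A$ and $B$, as $n\to\infty$,
\[
\max\frac{P(A\stb B)}{P(A)P(B)}=\kappa^{n+o(n)}\qquad\mbox{and}\qquad
\max\frac{P(A_s)P(B_t)}{P(A)P(B)}=\kappa^{2n+o(n)}.
\]
\end{proposition}

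\begin{proof}
For $p\ge1$ let
\[
\kappa_p=\max_{a,b\ge0,\ a+b>0}\frac{a^p+((a+b)/2)^p}{a^p+b^p}
=\max_{0\le y\le1}\Big\{y+\Big(\frac{y^{1/p}+(1-y)^{1/p}}2\Big)^p\Big\}.
\]
By Dini's theorem $\kappa_p$ decreases to $\max_y\{y+\sqrt{y(1-y)}\}=\kappa$ as $p\to\infty$.

Given $F:\{0,1\}^2\to[0,\infty)$, let $F_1$ and $F_2$ be its averages with the first and
with the second argument, respectively, set to $1$. Define a function $VF$ on $\{0,1\}$ by
\[
VF(0)=EF,\qquad VF(1)=\max\{EF,F_1,F_2\}.
\]
We claim that $E(VF)^p\le\kappa_pEF^p$. If the maximum is $EF$, this follows from Jensen's
inequality. If it is $a=F_1$, let $b$ be the average of $F$ with the first argument set to
$0$. Then $EF=(a+b)/2$, and $E(VF)^p\le\kappa_p(a^p+b^p)/2\le\kappa_pEF^p$. The case of
$F_2$ is symmetric.

Starting from ${\bf 1}_A(\x){\bf 1}_B(\y)$, apply $V$ to each pair $(x_i,y_i)$ in turn. The
result is a function $\Phi$ on $\{0,1\}^n$ with $E\Phi^p\le\kappa_p^nP(A)P(B)$. As $V$
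preserves order, $\Phi({\bf z})\ge P(A\mid{\bf z}_K)P(B\mid{\bf z}_L)$ whenever $K$ and $L$
are disjoint subsets of $\{i:z_i=1\}$. A witness for an increasing event remains a witness
when its zero coordinates are deleted, so $\Phi\ge st$ on $A\stb B$. Hence
\[
P(A\stb B)\le\kappa_p^n(st)^{-p}P(A)P(B).
\]
Since $p$ is arbitrary, the first maximum is at most $\kappa^{n+o(n)}$.

Conversely, use \eqref{eq:lower} with $q=1/2$, $k=\lfloor n/\sqrt2\rfloor$ and
$j=\lfloor(n-k)/2-c\sqrt n\rfloor$. By Chebyshev's inequality \eqref{eq:cond} holds for a
suitable $c=c(s)$. Writing ${\sf h}(x)=-x\log x-(1-x)\log(1-x)$, Stirling's formula gives
\[
\frac1n\log\frac{P(A_s)}{P(A)}\ge
{\sf h}\Big(\frac1{\sqrt2}\Big)-{\sf h}\Big(\frac{1+\sqrt2}{2\sqrt2}\Big)+o(1)
=\log\kappa+o(1).
\]
Taking $B=S$, for which $A\stb B=A_s$, proves the first claim. It also shows that the
maximum of $P(A_s)/P(A)$ is $\kappa^{n+o(n)}$, and the second claim follows.
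\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[A large majority, continued]
In Example \ref{ex:maj} let $\theta_i$ equal $1/4$ on heads and $1$ on tails, so that
$c_i=5/2$. Every witness contains at least $h_0$ heads, and therefore
$W_\theta^n(A,1/2)\le4^{-h_0}$. Theorem \ref{thm:disc} gives
\[
P(A\stb B)\le(5/2)^n4^{-2h_0}=16\,\zeta^n.
\]
This is within a factor $O(\sqrt n)$ of the true value, whereas the bound \eqref{eq:GR}
tends to one.\qex
\end{example}

\begin{example}[A contested toss]
This is Example 5.1 of \cite{GR2}. Among $2m+1$ fair tosses, $A$ asks for heads in the first
$m+1$ places and $B$ for tails in the last $m+1$, and $s=t=1/2$. It is computed there that
\[
P(A\stb B)=\frac{4(m+1)}{4^{m+1}}\qquad\mbox{and}\qquad
P(A_s)P(B_t)=\frac{(m+2)^2}{4^{m+1}},
\]
so \eqref{eq:GR} loses a factor of order $m$.

For $m\ge2$ discount only the middle toss, taking $\theta_{m+1}\equiv2/m$. Then $Q=P$ and
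$c_1\cdots c_n=m/2$. The set $A_s$ allows $m+2$ patterns for the first $m+1$ tosses. The
two that begin with $m$ heads have a witness avoiding the middle toss, and the other $m$
do not. Hence $W_\theta^n(A,1/2)=(2+m\cdot2/m)/2^{m+1}$, and likewise for $B$. Theorem
\ref{thm:disc} gives the bound $8m/4^{m+1}$, which is less than twice the true value.\qex
\end{example}

\begin{example}[Small witnesses]
Let $s=t=0.999$ and $k=l=2$. Corollary \ref{cor:poisson} gives
$P(A\stkl B)\le1.067\,P(A)P(B)$ for all events, however many coordinates there are. By
Proposition \ref{prop:sharp}(c), the constant cannot be reduced to $1.049$.\qex
\end{example}

\section{Earlier Results on Witnesses and Maximal Functions}\label{sec:earlier}

The closest earlier results are those of \cite{GR,GR2}. For increasing events and exact
witnesses, the case of equality in the BK inequality is described in \cite{CT}, and the
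gap is estimated in \cite{Tes}. Witnesses with a threshold are known in computer science
as approximate certificates; see \cite{BLT}.

The set $A_s$ is a level set of a maximal function of ${\bf 1}_A$. Bounds showing that such
a set is barely larger than $A$ when $s$ is near one are called Solyanik estimates, and
Hagelstein and Parissis \cite{HP} prove them for averages over rectangles in
$\mathbb R^n$. Inequality \eqref{eq:halo} is an estimate of this kind for cylinders. Its
proof borrows three ideas. The random order is the device of Lubell's proof of Sperner's
theorem \cite{Lub}. The first satisfied term of a list of short conjunctions is studied
through random restrictions by Lovett, Wu and Zhang \cite{LWZ}, who also use threshold
events for lower bounds. Lemma \ref{lem:thin} is a dimension dependent form of the
inequality $\varphi(\eta u)\ge\varphi(u)^\eta$ from reliability theory \cite{BEM}.

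Iterating a one-dimensional maximal inequality, as in Theorem \ref{thm:power}, is the
method behind Cairoli's inequality \cite{Cai}. The factor $\rho_\alpha$ is what makes each
step lossless here. The use of two copies of each coordinate in Proposition
\ref{prop:incr} is adapted from van den Berg and Kesten \cite{BK}.

\section{Appendix on Measurability}\label{sec:meas}

All events are taken in the product sigma algebra, and all conditional probabilities and
expectations are integrals of sections, so they are defined at every point. By Tonelli's
theorem $P(A\mid\x_K)$ is a measurable function of $\x_K$. Hence $A_{s,K}$ is measurable,
and so are the finite unions $A_s^k$ and $A\stkl B$. The same theorem, followed by a
monotone limit, shows that $M_{\alpha,K}f$ is measurable. Every maximum under an integral
sign is over finitely many functions.

In the proof of Theorem \ref{thm:main}, $E_{K,i}$ is a finite Boolean combination of the
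events $\{\X\in A_{s,J}\}$ and of comparisons between the times, and $G_R$ is a finite
intersection of sections of complements of the sets $A_{s,J}$. Conditioning on $\X_K$ and
on the times is an application of Tonelli's theorem on $S\times[0,1]^n$. No topological
assumption on the spaces $S_i$ is needed.

\end{document}
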